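# A Short Derivation of the Envelopes of $x/y$ over Rectangles Avoiding $y=0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani and Sahinidis determined the convex and concave envelopes of $x/y$ over any compact rectangle that avoids the line $y=0$, and represented them by linear matrix inequalities. We give a short, self-contained proof of this theorem. In the positive orthant, one inequality provides a family of planes below $x/y$, each touching it at two points. The segments joining these points sweep out the rectangle and so determine the convex envelope. Two more planes handle numerators of arbitrary sign. The closed form of the envelope and its semidefinite representation follow by substitution.

**Key words:** Convex Envelopes, Fractional Programs, Supporting Planes, Semidefinite Relaxations

## 1. Introduction

This paper gives an elementary proof of the main result of Tawarmalani and Sahinidis [13]. That result describes both envelopes of $x/y$ over a compact rectangle on which $y\neq0$, and shows that they can be used in a semidefinite relaxation. The envelopes themselves are known, and our contribution is the proof.

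Fractional terms were traditionally relaxed by applying the inequalities of McCormick [10] to $zy=x$. Quesada and Grossmann [11] added nonlinear underestimators. Zamora and Grossmann [15, 16] found another such underestimator, as well as the concave envelope over the positive orthant. The convex envelope is obtained in [13] in three stages. The theory of convex extensions [14] reduces the rectangle to two of its sides. Disjunctive programming then convexifies the two epigraphs. Finally, the resulting minimization problem is solved by testing two stationary points and four boundary candidates.

Closed forms for families of functions containing $x/y$ were later derived by Jach, Michaels and Weismantel [5] and by Khajavirad and Sahinidis [6, 7]. Locatelli and Schoen [9] compute supporting planes from a convex subproblem, which Locatelli [8] simplifies to a KKT system. He, Liu and Tawarmalani [4] obtain more general semidefinite descriptions through a projective transformation. Direct arguments for fractional terms over certain other polygons appear in [2, 3], where candidate functions are proved convex region by region and then joined.

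The approaches in [5–9, 13] start from a point and solve an optimization problem attached to it. We start instead from the slope of a plane in the $y$ direction. The two sides of the rectangle then decouple, the contact points are explicit, and continuity shows that every point is reached. This removes the generating sets, the disjunctive hull and the constrained minimization. Nor does any nonlinear candidate have to be proved convex over the rectangle.

The closest earlier ideas are the minimizing segments of [5] and the supporting planes of [1, 8, 9]. In particular, lifting a segment between opposite sides to a supporting plane underlies the cuts of Ballerstein, Michaels and Vigerske [1]. Our slope can also be read as a Lagrange multiplier for the problem in [13]. What we add is that, for $x/y$, the whole family of planes can be written down at once and is itself the proof.

Section 2 contains the one general fact that we need. Section 3 treats $x/y$, with the central argument in Section 3.2 and the complete result in Theorem 3.6 and Corollary 3.7. Section 4 records the extension to functions that are concave in $x$ and convex in $y$.

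## 2. Overview of Supporting Planes

The convex envelope $\operatorname{vex}f$ of a function $f$ on a convex set $C$ is the supremum of its convex underestimators, and is therefore convex. The concave envelope is $-\operatorname{vex}(-f)$. The following fact is standard.

**LEMMA 2.1.** *Let $\ell$ be affine, with $\ell\le f$ on $C$ and $\ell=f$ on $S\subseteq C$. Then $\operatorname{vex}f=\ell$ on the convex hull of $S$.*

*Proof.* Since $\ell$ is a convex underestimator, $\operatorname{vex}f\ge\ell$. If $h$ is any convex underestimator, then $h-\ell$ is convex and nonpositive on $S$, hence nonpositive on its convex hull. ∎

The same statement holds for affine overestimators and the concave envelope.

## 3. Fractional Terms

Let $B=[a,b]\times[c,d]$ with $a<b$ and $0<c\le d$. The remaining rectangles are treated at the end of Section 3.4. We write $V$ for the convex envelope of $x/y$ over the domain under discussion, and put

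$$\alpha=\frac{b-x}{b-a},\qquad \beta=\frac{x-a}{b-a}.$$

These weights are affine in $x$ and nonnegative on $[a,b]$. They satisfy $\alpha+\beta=1$ and $\alpha a+\beta b=x$.

### 3.1. THE CONCAVE ENVELOPE FOR $x\ge0$

We use McCormick's bounding argument, as in [16]. Consider the identities

$$\frac xy=\frac xd+\frac xy\cdot\frac{d-y}{d},\qquad \frac xy=\frac xc-\frac xy\cdot\frac{y-c}{c}.\tag{1}$$

If $a\ge0$, then $a/d\le x/y\le b/c$ on $B$. Replace $x/y$ on the right by $b/c$ in the first identity and by $a/d$ in the second. This gives two affine overestimators. The first is exact at $(a,d),(b,d),(b,c)$, and the second at $(a,c),(b,c),(a,d)$. The two triangles cover $B$, so Lemma 2.1 yields the following.

**PROPOSITION 3.1** ([13, 16]). *If $a\ge0$, the concave envelope of $x/y$ over $B$ is*

$$\min\left\{\frac xd+\frac{b(d-y)}{cd},\ \frac xc-\frac{a(y-c)}{cd}\right\}.$$

### 3.2. THE CONVEX ENVELOPE FOR $x>0$

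Let $a>0$, and let $Y$ be either $[c,d]$ or $(0,\infty)$. For $r>0$, let $p=p(r)$ and $q=q(r)$ be the points of $Y$ nearest to $r\sqrt a$ and $r\sqrt b$, respectively.

For $\xi>0$, the function $y\mapsto \xi/y+y/r^2$ decreases up to $y=r\sqrt\xi$ and increases afterwards. Its minimum over $Y$ is therefore at $p$ when $\xi=a$, and at $q$ when $\xi=b$. Hence, throughout $[a,b]\times Y$,

$$\frac xy+\frac y{r^2}
=\alpha\Big(\frac ay+\frac y{r^2}\Big)+\beta\Big(\frac by+\frac y{r^2}\Big)
\ \ge\ \alpha\Big(\frac ap+\frac p{r^2}\Big)+\beta\Big(\frac bq+\frac q{r^2}\Big).\tag{2}$$

Subtracting $y/r^2$ gives an affine underestimator of $x/y$ that is exact at $(a,p)$ and $(b,q)$. By Lemma 2.1, it equals $V$ on the segment joining these points. The segments cover the domain, because for each fixed $x$ the continuous nondecreasing function

$$\eta(r)=\alpha p(r)+\beta q(r)$$

maps $(0,\infty)$ onto $Y$. This proves the next theorem.

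**THEOREM 3.2.** *Let $0<a<b$, and let $Y$ be $[c,d]$ or $(0,\infty)$. For every $(x,y)\in[a,b]\times Y$ there is an $r>0$ with $y=\alpha p(r)+\beta q(r)$. For any such $r$,*

$$V(x,y)=\alpha\,\frac a{p(r)}+\beta\,\frac b{q(r)}.\tag{3}$$

To eliminate $r$, put

$$s=\alpha\sqrt a+\beta\sqrt b=\frac{x+\sqrt{ab}}{\sqrt a+\sqrt b}.$$

Whenever $p=r\sqrt a$ and $q=r\sqrt b$, we have $y=rs$, and (3) becomes $V=s/r=s^2/y$. For $Y=(0,\infty)$ this always happens, which gives Theorem 3.4 of [13].

**COROLLARY 3.3.** *If $0\le a<b$, the convex envelope of $x/y$ over $[a,b]\times(0,\infty)$ is $s^2/y$.*

*Proof.* Only $a=0$ remains. Here $s^2/y=x^2/(by)\le x/y$, and $s^2/y=\sup_{r>0}(2s/r-y/r^2)$ is convex. Thus $V\ge s^2/y$, with equality at $x=0$. For $x>0$, bound $V$ above by the envelope over $[\varepsilon,b]\times(0,\infty)$ and let $\varepsilon\to0$. ∎

For $a>0$ and $Y=[c,d]$, define

$$\begin{aligned}
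y^-&=\eta(c/\sqrt a)=\alpha c+\beta\min\{d,\ c\sqrt{b/a}\},\\
y^+&=\eta(d/\sqrt b)=\alpha\max\{c,\ d\sqrt{a/b}\}+\beta d.
\end{aligned}\tag{4}$$

Monotonicity of $\eta$ identifies the segment through $(x,y)$:

- If $y\le y^-$, we may take $r\le c/\sqrt a$, so that $p=c$.
- If $y\ge y^+$, we may take $r\ge d/\sqrt b$, so that $q=d$.
- Otherwise $c<r\sqrt a<r\sqrt b<d$, so that $V=s^2/y$.

In the first two cases, for $a<x<b$, the equation $y=\alpha p+\beta q$ gives the other endpoint. The resulting formula is displayed in (8) below.

### 3.3. COMPARISON WITH EARLIER UNDERESTIMATORS

For $a>0$, the underestimator of [15, 16] is $s^2/y$, and those of [11] are

$$L_1=\frac ay+\frac{x-a}{d},\qquad L_2=\frac by-\frac{b-x}{c}.$$

An example in [13] shows that $V$ can exceed all three. By (3), this happens on every nondegenerate rectangle in the open positive orthant.

**PROPOSITION 3.4.** *Let $0<a<x<b$ and $0<c<y<d$. The envelope over $B$ satisfies $V>\max\{L_1,L_2\}$ at $(x,y)$. If $y<y^-$ or $y>y^+$, then also $V>s^2/y$. Both of these ranges of $y$ are nonempty.*

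*Proof.* The equality $p=q$ can hold only when both equal $c$ or both equal $d$. Thus $p\ne q$, and so $\alpha/p+\beta/q>1/y$. The first claim follows from $q\le d$, $p\ge c$ and

$$V=a\Big(\frac\alpha p+\frac\beta q\Big)+\frac{x-a}{q}=b\Big(\frac\alpha p+\frac\beta q\Big)-\frac{b-x}{p}.$$

Multiplying (3) by $y=\alpha p+\beta q$ gives

$$yV-s^2=\frac{\alpha\beta}{pq}\big(p\sqrt b-q\sqrt a\big)^2.$$

If $y<y^-$, then $p=c$ and $q<c\sqrt{b/a}$. If $y>y^+$, then $q=d$ and $p>d\sqrt{a/b}$. In both cases the square is positive. Finally, (4) gives $c<y^-\le y^+<d$. ∎

**EXAMPLE 3.5.** Take $B=[2,4]\times[3,3.4]$ and $(x,y)=(3,3.3)$, as in Example 3.3 of [13]. Since $y^+=3.2$, we have $q=3.4$ and $p=3.2$. Hence $V=1/3.2+2/3.4\approx0.900735$, whereas $L_1\approx0.900178$, $L_2\approx0.878788$ and $s^2/y\approx0.883095$.

### 3.4. REMOVING THE SIGN RESTRICTIONS

Let $g_\xi$ be the function $\xi/y$ when it is convex, and its chord over $[c,d]$ when it is concave:

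$$g_\xi(y)=\begin{cases}\xi/y,&\xi\ge0,\\ \xi(c+d-y)/(cd),&\xi<0.\end{cases}$$

We claim that every $(x,y)\in B$ admits $p,q\in[c,d]$ with

$$y=\alpha p+\beta q,\qquad V(x,y)=\alpha g_a(p)+\beta g_b(q).\tag{5}$$

For $a>0$ this is Theorem 3.2. For $a\le0$, set

$$y^-=y^+=\alpha c+\beta d.\tag{6}$$

This diagonal divides $B$ into two triangles.

*The upper triangle.* On $B$ we have $x/y\ge a/c$, so (1) gives $x/y\ge x/d+a(d-y)/(cd)$. Equality holds at $(a,c),(a,d),(b,d)$. By Lemma 2.1, $V$ is the affine interpolant of $x/y$ on this triangle. This is (5) with $q=d$.

*The lower triangle, $b>0$.* The function $a/y+y/r^2$ is now increasing, so (2) holds with $p=c$ and the same $q(r)$ as before. As $q(r)$ runs through $[c,d]$, the segments fill the triangle. Lemma 2.1 gives (5) with $p=c$.

*The lower triangle, $b\le0$.* On $B$ we have $x/y\le b/d$, so (1) gives $x/y\ge x/c-b(y-c)/(cd)$. Equality holds at $(a,c),(b,c),(b,d)$. Lemma 2.1 again gives (5) with $p=c$.

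This proves the claim. At $x=a$ and $x=b$, it says that $V(a,\cdot)=g_a$ and $V(b,\cdot)=g_b$. Since $V$ is convex, no pair $p,q\in[c,d]$ with $\alpha p+\beta q=y$ gives a smaller value than the pair in (5). We arrive at the full description.

**THEOREM 3.6.** *Let $a<b$ be arbitrary real numbers, and let $0<c\le d$. The convex envelope of $x/y$ over $[a,b]\times[c,d]$ is*

$$V(x,y)=\min\big\{\alpha g_a(p)+\beta g_b(q)\ :\ p,q\in[c,d],\ \alpha p+\beta q=y\big\}.\tag{7}$$

*It equals $g_a$ on the side $x=a$ and $g_b$ on the side $x=b$. For $a<x<b$,*

$$V(x,y)=\begin{cases}
\dfrac{\alpha a}{c}+\beta\, g_b\Big(\dfrac{y-\alpha c}{\beta}\Big),& y\le y^-,\\[3mm]
\dfrac1y\Big(\dfrac{x+\sqrt{ab}}{\sqrt a+\sqrt b}\Big)^2,& y^-<y<y^+,\\[3mm]
\alpha\, g_a\Big(\dfrac{y-\beta d}{\alpha}\Big)+\dfrac{\beta b}{d},& y\ge y^+.
\end{cases}\tag{8}$$

*Here $y^\pm$ are given by (4) if $a>0$. If $a\le0$, they are given by (6), and the middle case does not occur.*

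The other cases follow at once:

- If $a=b$, the convex envelope is $g_a$.
- The concave envelope at $(x,y)$ is minus the convex envelope over $[-b,-a]\times[c,d]$, evaluated at $(-x,y)$.
- A rectangle with $y<0$ is mapped to one with $y>0$ by $(x,y)\mapsto(-x,-y)$, which preserves $x/y$.

### 3.5. SEMIDEFINITE REPRESENTATION

We rewrite (7) in the variables of [13]. Let $K_\xi$ be the set of $(\mu,u,w)$ satisfying $c\mu\le u\le d\mu$ and

$$\begin{pmatrix}u&\sqrt\xi\,\mu\\ \sqrt\xi\,\mu&w\end{pmatrix}\succeq0\quad\text{if }\xi\ge0,
\qquad\quad cd\,w\ge\xi\big((c+d)\mu-u\big)\quad\text{if }\xi<0.$$

For $\mu>0$, these conditions say that $u/\mu\in[c,d]$ and $w\ge\mu g_\xi(u/\mu)$. For $\mu=0$, they say that $u=0$ and $w\ge0$. In both cases they hold exactly when $u=\mu p$ and $w\ge\mu g_\xi(p)$ for some $p\in[c,d]$. Substitution in (7) gives the following, including on the sides $x=a$ and $x=b$.

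**COROLLARY 3.7.** *Under the assumptions of Theorem 3.6, let $(x,y)\in B$. Then $z\ge V(x,y)$ if and only if there are real numbers $u,w$ with*

$$(\alpha,u,w)\in K_a,\qquad(\beta,\ y-u,\ z-w)\in K_b.\tag{9}$$

Since $\alpha$ and $\beta$ are affine in $x$, system (9) consists of linear inequalities and at most two linear matrix inequalities of order two. Each of the latter is a second-order cone constraint of the form $\|(2\sqrt\xi\,\mu,\ u-w)\|\le u+w$. With $u=y_p$ and $w=z_p$, the system corresponds to (R), (19), (24) and (26) of [13].

When $a=b$, the single condition $(1,y,z)\in K_a$ suffices. The reflections of Section 3.4 are linear, so both envelopes have such a representation over every compact rectangle avoiding $y=0$.

## 4. Generalizations

Formula (7) is extended in [13] to functions of a scalar $x$ and a vector $y$. Our covering argument uses the fact that $y$ is scalar, and we claim no new method for this extension. For completeness, we give the disjunctive proof of [13] in a form that needs no generating sets.

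**PROPOSITION 4.1** ([13]). *Let $Y\subset\mathbb R^n$ be compact and convex, and let $f:[a,b]\times Y\to\mathbb R$ be concave in $x$. Suppose that $f(a,\cdot)$ and $f(b,\cdot)$ are convex and lower semicontinuous. Then*

$$\operatorname{vex}f(x,y)=\min\{\alpha f(a,p)+\beta f(b,q):\ p,q\in Y,\ \alpha p+\beta q=y\}.$$

*Proof.* Call the right side $E$. The minimum is attained by compactness and lower semicontinuity. Taking $p=q=y$ shows that $E\le f$, and every convex underestimator of $f$ is at most $E$. The epigraph of $E$ is the union of all segments joining the epigraphs of $f$ over the two sides. The union of all segments joining two convex sets is convex [12, Theorem 3.3], so $E$ is convex. ∎

This proposition leaves a minimization to be solved at each point. For $x/y$, Section 3 obtains the formula, its minimizer and a supporting plane together, without using the proposition.

## 5. Conclusions

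Over a rectangle in the open positive orthant, the convex envelope of $x/y$ is affine along the segments from $(a,r\sqrt a)$ to $(b,r\sqrt b)$, once their ends are moved to the nearest points of the rectangle. Inequality (2) and the intermediate value theorem prove this, and the identities (1) supply what is needed for the other signs. The proof also gives an explicit supporting plane at every point of the rectangle, which can serve as a cut in a linear relaxation.

## References

1. Ballerstein, M., Michaels, D. and Vigerske, S. (2013), Linear Underestimators for Bivariate Functions with a Fixed Convexity Behavior. ZIB-Report 13-02, Zuse Institute Berlin.
2. Barrera, J., Moreno, E. and Muñoz, G. (2021), Convex Envelopes for Ray-Concave Functions. arXiv:2105.03532.
3. Ben-Ameur, W., Beraud-Sudreau, G., Kerivin, H. and Martin, S. (2026), On the Delay-Constrained Maximum Concurrent Flow Problem. arXiv:2609.05068.
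4. He, T., Liu, S. and Tawarmalani, M. (2023), Convexification Techniques for Fractional Programs. arXiv:2310.08424.
5. Jach, M., Michaels, D. and Weismantel, R. (2008), The Convex Envelope of $(n-1)$-Convex Functions. *SIAM Journal on Optimization* 19: 1451–1466.
6. Khajavirad, A. and Sahinidis, N.V. (2012), Convex Envelopes of Products of Convex and Component-wise Concave Functions. *Journal of Global Optimization* 52: 391–409.
7. Khajavirad, A. and Sahinidis, N.V. (2013), Convex Envelopes Generated from Finitely Many Compact Convex Sets. *Mathematical Programming* 137: 371–408.
8. Locatelli, M. (2016), On the Computation of Convex Envelopes for Bivariate Functions through KKT Conditions. Preprint, Optimization Online.
9. Locatelli, M. and Schoen, F. (2014), On Convex Envelopes for Bivariate Functions over Polytopes. *Mathematical Programming* 144: 65–91.
10. McCormick, G.P. (1976), Computability of Global Solutions to Factorable Nonconvex Programs: Part I – Convex Underestimating Problems. *Mathematical Programming* 10: 147–175.
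11. Quesada, I. and Grossmann, I.E. (1995), A Global Optimization Algorithm for Linear Fractional and Bilinear Programs. *Journal of Global Optimization* 6: 39–76.
12. Rockafellar, R.T. (1970), *Convex Analysis*. Princeton University Press.
13. Tawarmalani, M. and Sahinidis, N.V. (2001), Semidefinite Relaxations of Fractional Programs via Novel Convexification Techniques. *Journal of Global Optimization* 20: 137–158.
14. Tawarmalani, M. and Sahinidis, N.V. (2002), Convex Extensions and Envelopes of Lower Semi-continuous Functions. *Mathematical Programming* 93: 247–263.
15. Zamora, J.M. and Grossmann, I.E. (1998), A Global MINLP Optimization Algorithm for the Synthesis of Heat Exchanger Networks with No Stream Splits. *Computers & Chemical Engineering* 22: 367–384.
16. Zamora, J.M. and Grossmann, I.E. (1999), A Branch and Contract Algorithm for Problems with Concave Univariate, Bilinear and Linear Fractional Terms. *Journal of Global Optimization* 14: 217–249.
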